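# A Short Sample-Path Proof of Polylogarithmic Regret for Joint Learning and Control in Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit routing and scheduling in a bipartite queueing network whose arrival rates, service rates and job utilities are all unknown. The main theorem of Fu and Modiano states that their CB-JSQ-K policy loses $O(\log^5 T\log\log T)$ utility over $T$ slots. Its proof combines an induction on four coupled drift claims, a separate analysis of queueing delay, and a regret theorem for linear bandits.

We give a short, self-contained proof for the same policy, and it improves the bound to $O(\log^4 T\log\log T)$. The whole queueing analysis is one deterministic lemma, which equates the throughput of each link with an alternating sum of arrivals and services, up to a small error. This lemma bounds the loss of utility and also guarantees feedback to the learner. The learning analysis then reduces to counting how often each spanning forest is tried. We also identify two implicit hypotheses of the original statement and show by example that it fails without them.

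**Additional Key Words and Phrases:** Queueing Networks; Regret; Sample-Path Analysis

## 1 INTRODUCTION

Consider several dispatchers that share a pool of servers. A finished job earns a random utility whose mean depends on where the job arrived and where it was served. The controller knows neither these means nor the arrival and service rates, and it sees a utility only after the job has passed through a queue. It aims to earn almost as much in $T$ slots as a fully informed controller.

Fu and Modiano [1] approached this problem through a static linear program, each of whose extreme points determines a rooted spanning forest of the network. Their Dual-Level JSQ-K policy operates a given forest using priorities and a threshold $K$. Their Confidence-Ball JSQ-K (CB-JSQ-K) policy chooses the forest in episodes, using the bandit algorithm of [2]. Their main result [1, Theorem 2] bounds its regret by $O(\log^5T\log\log T)$ for a suitable $K=O(\log T)$.

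This paper gives a simpler proof, based on two observations. First, dispatchers and servers obey the same equation once vacant places in low-priority queues are counted as backlog. Second, this equation can be analyzed on a single sample path, with no reference to rates or probabilities. The result is Lemma 1, from which we obtain both theorems of [1]. The second comes with one logarithmic factor fewer.

Sections 2 and 3 set up the model and the linear program, and Section 4 compares the argument with earlier work. Section 5 treats the control policy, Section 6 treats the joint policy, and Section 7 concludes. The appendices contain complete proofs.

## 2 MODEL AND PROBLEM FORMULATION

The network is a bipartite graph with dispatchers $u_1,\dots,u_N$, servers $s_1,\dots,s_M$ and $k$ links. It has $d=N+M$ nodes. In slot $t=0,\dots,T-1$, dispatcher $u_n$ receives $a_n(t)$ jobs, which it forwards to adjacent servers or discards. Server $s_m$ can then complete up to $c_m(t)$ of the jobs it holds. All queues start empty.

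We collect the numbers $a_n(t)$ and $c_m(t)$ in the *input* vector $\xi(t)\in[0,C]^d$. Inputs in different slots are independent and have a common unknown mean $b=(\lambda,\mu)>0$. For any sequence $x(\cdot)$ we write $x[s,t)=x(s)+\dots+x(t-1)$.

A job completed on link $(n,m)$ reveals a 1-sub-Gaussian utility with unknown mean $v_{nm}$, independent of the inputs and of the other utilities. If $D_{nm}$ counts these completions up to time $T$, a policy $\pi$ earns $U(\pi)=\sum v_{nm}\mathbb E D_{nm}$. Its *regret* is $U(\pi^*)-U(\pi)$, where $\pi^*$ is the best policy that knows $v$, $b$ and the entire input sequence.

As in [1], the instance is fixed and $T$ is large. Constants in $O(\cdot)$ may depend on the instance.

## 3 PRELIMINARIES

We introduce the linear program, describe its extreme points by alternating sums, and state the assumptions.

### 3.1 The Static Linear Program

For $x\in\mathbb R^d$, let $\mathcal D(x)$ be the set of link flows $r\ge0$ satisfying
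$$\sum_m r_{nm}=x_{u_n}\quad\text{for all }n,\qquad\sum_n r_{nm}\le x_{s_m}\quad\text{for all }m .$$
The program $\mathcal P$ of [1] maximizes $v\cdot r$ over $\mathcal D(b)$. Let $\mathcal P_\le$ be the same program with the dispatcher equalities relaxed to "$\le$".

**Proposition 1.** $T\cdot OPT(\mathcal P_\le)-O(\sqrt T)\le U(\pi^*)\le T\cdot OPT(\mathcal P_\le)$.

The proof is in Appendix B. The analysis in [1] bounds $T\cdot OPT(\mathcal P)-U(\pi)$, and converts this to regret through the inequality $U(\pi^*)\le T\cdot OPT(\mathcal P)$. By Proposition 1, that inequality holds for all $T$ exactly when
$$OPT(\mathcal P)=OPT(\mathcal P_\le),\tag{1}$$
that is, when nothing is gained by leaving jobs unserved. We prove the bound against $T\cdot OPT(\mathcal P)$ without assuming (1). The regret bound follows whenever (1) holds, and we show that it is false otherwise.

### 3.2 Forests and Extreme Points

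A *forest* $F$ will mean a spanning forest of the network in which every tree is rooted at a server. Let $\mathrm{ch}(i)$ be the set of children of node $i$. If $i$ is not a root, *link $i$* is the link from $i$ to its parent.

For $x\in\mathbb R^d$, let $f(x)=f^F(x)$ be the unique solution $y$ of
$$y_i+\sum_{j\in\mathrm{ch}(i)}y_j=x_i\qquad\text{for all nodes }i.\tag{2}$$
Solving upward from the leaves gives
$$f_i(x)=\sum_{j\text{ in the subtree of }i}(-1)^{\mathrm{dist}(i,j)}x_j .$$
Let $r^F(x)$ be the flow that equals $f_i(x)$ on each link $i$ and vanishes outside $F$. It is linear in $x$.

The *slack* of a server is its unused capacity. An extreme point is *non-degenerate* if $d$ of its flows and slacks are positive.

**Proposition 2.** *Let $x>0$.*

*(a) The positive links of an extreme point $r$ of $\mathcal D(x)$ split the nodes into trees, each with at most one server of positive slack. Root each tree at that server, or at any server if there is none. The resulting forest $F$, said to be induced by $r$, satisfies $r=r^F(x)$ and $f^F(x)\ge0$, with strict inequality at every non-root.*

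*(b) If a forest $F$ satisfies $f^F(x)\ge0$, then $r^F(x)$ is an extreme point of $\mathcal D(x)$. It is non-degenerate if and only if $f^F(x)>0$, and in that case $F$ is its unique induced forest.*

This is standard network-flow theory, also used in [1]. Appendix A has the proof.

### 3.3 Conditions on the Instance

We assume the two conditions of [1].

- **Condition 1.** The optimal extreme point $r^*$ of $\mathcal P$ exceeds every other extreme point in value by at least $\Delta_1>0$.
- **Condition 2.** The extreme point $r^*$ is non-degenerate.

The further requirement in [1], that nonzero basic variables be bounded away from zero, holds automatically for a fixed instance. We write $F^*$ for the forest induced by $r^*$.

Suboptimal extreme points may be degenerate. The model in [1] does not say whether the inputs are identically distributed over time. We take them to be so if $\mathcal P$ has a degenerate extreme point, and use only independence otherwise. Appendix B shows that the theorem can fail without this reading.

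## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

If no job were discarded or queued, and only roots left service unused, conservation would force link $i$ to carry exactly $f_i(\xi[s,t))$ jobs during $[s,t)$. Lemma 1 says that JSQ-K achieves this count up to $O(K)$, provided that none of these alternating sums falls below $-4^{-d}K$.

For the optimal forest, the proviso holds over the whole horizon with high probability, which gives Theorem 1. For any forest that the learner tries once its rate estimates are accurate, it holds with constant probability for long enough to produce a sample from every link. A wrong forest is abandoned after $O(\log^2T)$ such rounds of samples. Multiplying by the episode length gives Theorem 2.

### 4.2 Discussion

*4.2.1 The Original Proof.* We know of no analysis of CB-JSQ-K other than that of Fu and Modiano. It proves two claims for dispatchers and two for servers by simultaneous induction, using four exponential-moment drift calculations. Further drift arguments bound the delay in each priority class, and the number of wrong episodes is imported from [2].

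We keep three of its ideas: sums over subtrees, scales that grow geometrically toward the root, and the division of time into stretches with a fixed forest. Our induction is deterministic and has a single claim. No drift calculation, delay analysis or bandit regret theorem is needed. The probabilistic tools are the inequalities of Markov, Hoeffding and Kolmogorov, together with Donsker's theorem when there are degenerate extreme points.

*4.2.2 Priority Policies on Trees.* Tree-based threshold and priority rules for parallel servers were studied by Bell and Williams [3] and by Stolyar and Yudovina [4]. In the variables of Appendix C, JSQ-K is a batched, finite-buffer relative of the tree priority policy for dynamic matching due to Kerimov, Ashlagi and Gurvich [5].

The closest technique to ours is that of Kerimov, Qian, Yang and Yu [6], who bound alternating sums of queue lengths under that policy, path by path, by reflected random walks. Their model has single arrivals and unbounded queues away from the root, and it starts with zero backlog. Under JSQ-K, empty queues correspond to *maximal* dispatcher backlog, and jobs and service are lost at the thresholds. Lemma 1 controls these losses by a cutting argument that needs no positive drift.

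*4.2.3 Online Learning.* The confidence ball is due to Dani, Hayes and Kakade [2]. We verify it by the method of mixtures, as used by Abbasi-Yadkori, Pál and Szepesvári [7]. Counting the plays of each suboptimal action is the classical argument for UCB [8]. Van Kempen, Sanders, Sloothaak and Wolf [9] also treat basic feasible solutions as arms. They obtain regret $O(\log^{2+\delta}T)$ for every $\delta>0$, with a different policy and benchmark in a Markovian model, so their result does not cover CB-JSQ-K.

## 5 THE DUAL-LEVEL JSQ-K POLICY

### 5.1 The Control Policy

Fix a forest $F$ and an integer $K$. Server $m$ keeps the jobs from its children in a high-priority queue $Q^h_m$, and the jobs from its parent in a low-priority queue $Q^l_m$. Routing uses the queue lengths at the start of the slot.

**Algorithm 1 (JSQ-K, from [1]).** In each slot:

1. A dispatcher that has a child $m$ with $Q^l_m\le K$ sends all its arrivals to a child with the shortest low-priority queue.
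2. Any other dispatcher sends its arrivals to its parent $m$ if $Q^h_m\le K$, and discards them if not.
3. Each server spends its offered service on $Q^h_m$ first and on $Q^l_m$ second.

### 5.2 Analysis

Put $\epsilon=4^{-d}$. The following statement involves no probability.

**Lemma 1.** *There is a constant $\Gamma$, depending only on $d$, with the following property. Let $\epsilon K\ge dC$. Run JSQ-K on $F$ during $[t_0,t_1)$, from any state that it can reach from empty queues. Suppose that*
$$f_i(\xi[s,t))\ge-\epsilon K\qquad\text{for all nodes }i\text{ and all }t_0\le s\le t\le t_1.\tag{3}$$
*Then the number of jobs completed on each link $i$ during $[t_0,t_1)$ is within $\Gamma K$ of $f_i(\xi[t_0,t_1))$.*

One application of Hoeffding's inequality then gives [1, Theorem 1].

**Theorem 1.** *Let $r$ be a non-degenerate extreme point of $\mathcal D(b)$ with induced forest $F$. Put $\Delta=\min_if_i^F(b)$ and $\kappa=4^dd^2C^2/\Delta$. If $K\ge\kappa\ln T$, then JSQ-K on $F$ satisfies $|\mathbb ED_{nm}-Tr_{nm}|=O(K)$ on every link. In particular, with $K=\lceil\kappa\ln T\rceil$ it earns at least $T\,v\cdot r-O(\log T)$.*

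Both proofs are in Appendix C.

*Intuition.* Every node spends its input on its own backlog and hands the surplus to its parent. While the backlogs below a node are nearly constant, (3) keeps the node's own backlog from rising much. A bounded quantity that cannot rise much can fall substantially only a few times. So time splits into a bounded number of intervals on which this backlog is nearly constant too, and the argument moves up the tree.

## 6 LEARNING ALGORITHM AND THE JOINT POLICY

### 6.1 The Confidence-Ball JSQ-K Policy

The parameters are $W=\lceil\ln^2T\ln\ln T\rceil$ and $\beta=512k\ln^2T$. Episode $e$ starts at $t_e=(e-1)W$.

**Algorithm 2 (CB-JSQ-K, from [1]).** Start with a fixed positive definite $k\times k$ matrix $A_1$ and with $\hat v_1=0$. In episode $e$:

1. Set $\hat b_e=\xi[0,t_e)/t_e$ and $\mathcal B_e=\{\nu:\|A_e^{1/2}(\nu-\hat v_e)\|_1\le\sqrt{k\beta}\}$.
2. Choose an extreme point $r^e$ of $\mathcal D(\hat b_e)$ that maximizes $\max_{\nu\in\mathcal B_e}\nu\cdot r$. Let $F_e$ be its induced forest.
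3. Empty all queues if $F_e\ne F_{e-1}$ as rooted forests. Run JSQ-K on $F_e$ for $W$ slots.
4. The episode *succeeds*, written $\chi_e=1$, if every link with $r^e_{nm}>0$ completes a job. In that case set $l_e=\sum r^e_{nm}\hat v^e_{nm}$, where $\hat v^e_{nm}$ is the first utility seen on the link in this episode. Otherwise set $\chi_e=l_e=0$.
5. Set $A_{e+1}=A_e+\chi_e r^e(r^e)^{\mathsf T}$ and $\hat v_{e+1}=A_{e+1}^{-1}\sum_{j\le e}l_jr^j$.

In [1], $A_1$ is built from a barycentric spanner in order to make it invertible, and invertibility is all that we use. Step 2 may be undefined, because $e=1$, or $\hat b_e$ has a zero coordinate, or $\mathcal D(\hat b_e)$ is empty. In that case any forest and any $r^e\in[0,C]^k$ may be used.

### 6.2 Analysis of CB-JSQ-K

**Theorem 2.** *Assume Conditions 1 and 2, and let $\kappa$ be the constant of Theorem 1 for $r^*$. For any integer $K$ with $\kappa\ln T\le K\le\sqrt W$, CB-JSQ-K satisfies*
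$$|\mathbb ED_{nm}-Tr^*_{nm}|=O(\log^4T\log\log T)\qquad\text{on every link.}$$
*Its expected utility is therefore within $O(\log^4T\log\log T)$ of $T\cdot OPT(\mathcal P)$. Its regret is $O(\log^4T\log\log T)$ if (1) holds, and is $\Theta(T)$ otherwise.*

*Proof Sketch.* After $O(\log^2T)$ episodes, the rate estimates are accurate with high probability. Lemma 1 then shows that each episode succeeds with constant probability. After $j$ successes with a given forest, the confidence width at its extreme point is $O(\sqrt{\beta/j})+o(1)$. So the expected number of episodes with a wrong forest is $O(\beta)$. Each costs $O(W)$, and by Lemma 1 each stretch between them costs $O(K)$. Appendix D gives the full proof.

*Discussion.* The choice $K=\lceil\kappa\ln T\rceil$ gives [1, Theorem 2] with one logarithm to spare. Our $\kappa$ depends on $\Delta$. A remark in [1] proposes a constant free of $\Delta$, which is not part of the theorem and which we do not claim. A controller that knows nothing about $\Delta$ can instead take $K=\lfloor\sqrt W\rfloor$ and keep the same bound.

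## 7 CONCLUSION

We derived both guarantees of Fu and Modiano from one deterministic estimate of link throughput. Because the estimate holds path by path, it applies directly to the random intervals created by the learner, and it replaces the analysis of feedback delay.

Two questions remain. Our constant $\Gamma$ is of order $e^{O(d^2)}$, and the bounds of [6] suggest looking for a polynomial one. It would also be useful to know how far shorter episodes and a smaller confidence ball can lower the power of $\log T$.

## A PROOF OF PROPOSITION 2

(a) Suppose that the positive links contained a cycle, or a path between two servers of positive slack. Adding $+\delta$ and $-\delta$ alternately along it would preserve feasibility for small $\delta$ of either sign, so $r$ would not be extreme. Every tree contains a server because $x>0$.

Let $y_i$ be the flow on link $i$ if $i$ is not a root, and the slack of $i$ if it is. The constraints of $\mathcal D(x)$ then read as (2), so $y=f(x)$.

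(b) By (2), $r^F(x)$ lies in $\mathcal D(x)$. It is the only point of the face on which flows outside $F$ vanish and non-root servers have no slack, so it is extreme. Apart from the $d$ numbers $f_i(x)$, its flows and slacks are zero. Non-degeneracy is therefore equivalent to $f(x)>0$. In that case the positive flows identify the links of $F$, and the positive slacks identify its roots. □

## B THE BENCHMARK AND THE IMPLICIT HYPOTHESES

*Proof of Proposition 1.* Under any policy, the vector $(\mathbb ED_{nm}/T)$ is feasible for $\mathcal P_\le$. This gives the upper bound.

For the lower bound, let $r$ solve $\mathcal P_\le$. In every slot, let $u_n$ send its arrivals to $s_m$ with probability $r_{nm}/\lambda_n$, and discard them with the remaining probability. Each queue is then a reflected walk with bounded independent increments of nonpositive mean. By Doob's maximal inequality, its expected final length is $O(\sqrt T)$. Hence $\mathbb ED_{nm}=Tr_{nm}-O(\sqrt T)$. □

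The two examples below satisfy Conditions 1 and 2. They are not used in any proof.

*Example 1: equality (1) can fail.* Take deterministic inputs with $\lambda=(2,2)$ and $\mu=(3,3)$, and three links with $v_{11}=3$ and $v_{12}=v_{21}=1$. The optimum of $\mathcal P$ is $(r_{11},r_{12},r_{21})=(1,1,2)$, with value $6$. Sending every job to $s_1$ and serving $u_1$ first earns $7$ per slot.

*Example 2: independence alone does not suffice under degeneracy.* Take one dispatcher and two servers, with noiseless utilities $v=(1,2)$, $a_1\equiv1$ and $c_2\equiv2$. Let $c_1(0)$ be uniform on $\{0,2\}$, and let $c_1(t)=1$ afterwards. Equality (1) holds.

If $c_1(0)=0$, then for $e\ge2$ the extreme points of $\mathcal D(\hat b_e)$ are $r^*=(0,1)$ and $(1-1/t_e,\,1/t_e)$. Under the second point, every job goes to $s_1$, so the episode fails. The entry $(A_e)_{11}$ therefore stays bounded, and the optimistic value of the second point stays $\Omega(\sqrt\beta)$. The optimistic value of $r^*$ after $j$ plays is $2+O(\sqrt{\beta/j})$. So $r^*$ is played only $O(1)$ times, and the regret is linear.

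## C PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.*

**Step 1: one equation for all nodes.** Define the following quantities in slot $t$, with backlogs measured at the start of the slot.

| | $i$ is a server | $i$ is a dispatcher |
|---|---|---|
| backlog $X_i(t)$ | $Q_i^h(t)$ | $\sum_{m\in\mathrm{ch}(i)}\big(K+C-Q^l_m(t)\big)$ |
| surplus $O_i(t)$ | offered service not spent on $Q^h_i$ | arrivals not sent to a child |
| loss $Z_i(t)$ | jobs discarded by the children of $i$ | service left unused by the children of $i$ |

The policy keeps $Q^l_m\le K+C$ and $Q_m^h\le K+NC$, so $0\le X_i\le2dK$. It also ensures that
$$O_i(t)>0\ \Rightarrow\ X_i(t)\le\epsilon K,\qquad\qquad Z_i(t)>0\ \Rightarrow\ X_i(t)>K.\tag{4}$$
For the first implication, a server has surplus only if $Q^h_i<C$, and a dispatcher has surplus only if every child has $Q^l_m>K$. In both cases $X_i\le dC\le\epsilon K$. For the second, a child of a server discards jobs only if $Q^h_i>K$, and a child of a dispatcher leaves service unused only if $Q^l_m<C$.

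In each slot, the backlog $X_i$ gains $\sum_{j\in\mathrm{ch}(i)}O_j-Z_i$ and loses $\xi_i-O_i$. Hence $V_i(t):=X_i(t)+Z_i[t_0,t)$ satisfies
$$O_i(t)+\sum_{j\in\mathrm{ch}(i)}O_j(t)=\xi_i(t)+V_i(t+1)-V_i(t),$$
and both $X_i$ and $V_i$ move by at most $dC\le\epsilon K$ per slot. Summing over slots and comparing with (2) gives
$$O_i[s,t)=f_i(\xi[s,t))+f_i\big(V(t)-V(s)\big).\tag{5}$$

**Step 2: cutting time into pieces.** Number the nodes $1,\dots,d$ so that children precede their parents. Put $B_i=4^{i-1}\epsilon K$ and $\gamma=2d/\epsilon+2$. Then
$$\epsilon K\le B_i\le K/4,\qquad B_i=\epsilon K+3\sum_{j<i}B_j .$$

*Claim.* For $i=0,\dots,d$, the interval $[t_0,t_1]$ can be cut into at most $\gamma^i$ pieces, with consecutive pieces sharing an endpoint, so that $\max V_j-\min V_j\le3B_j$ on every piece for every $j\le i$.

The case $i=0$ is trivial. For the inductive step, let $[p,q]$ be a piece obtained for $i-1$. By (3), (5) and the inductive hypothesis,
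$$V_i(t)-V_i(s)\le\epsilon K+3\sum_{j<i}B_j=B_i\qquad\text{whenever }p\le s\le t\le q\text{ and }O_i[s,t)=0.\tag{6}$$
Cut the piece at the first slot $\tau\in[p,q)$ with $O_i(\tau)>0$, taking $\tau=q$ if there is none.

*After $\tau$.* Suppose that $\tau<q$, so that $X_i(\tau)\le\epsilon K$. For $t\in(\tau,q]$, let $s-1$ be the last slot before $t$ in which $i$ has surplus. Then $X_i(s)\le2\epsilon K$ by (4). Since $V_i-X_i$ is nondecreasing, (6) gives
$$X_i(t)\le2\epsilon K+B_i\le3B_i<K.$$
By (4), node $i$ has no loss during $[\tau,q)$. So on $[\tau,q]$, the function $V_i$ differs by a constant from $X_i\in[0,3B_i]$.

*Before $\tau$.* Here (6) applies to all pairs $s\le t$. Starting at $p$, end the current piece as soon as $V_i$ is at least $B_i$ below its value at the start of that piece. On each piece, $V_i$ stays at most $B_i$ above and at most $2B_i$ below its starting value. Moreover $V_i(t)-V_i(p)\ge-X_i(p)\ge-2dK$ throughout, so there are at most $2dK/B_i\le2d/\epsilon$ such cuts.

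Thus $[p,q]$ splits into at most $\gamma$ pieces, which proves the claim.

**Step 3: counting completions.** The claim for $i=d$ gives $|V_j(t_1)-V_j(t_0)|\le\gamma^dK$ for all $j$. Therefore $Z_j[t_0,t_1)\le(\gamma^d+2d)K$, and (5) gives
$$\big|O_i[t_0,t_1)-f_i(\xi[t_0,t_1))\big|\le d\gamma^dK .$$
Each unit of surplus at a non-root $i$ either counts as a loss at its parent or is used on link $i$. If $i$ is a server, a used unit completes a job on that link. If $i$ is a dispatcher, it is a job that joins a queue of length at most $2dK$. So the number of completions on link $i$ is within $(\gamma^d+4d)K$ of $O_i[t_0,t_1)$. The lemma follows with $\Gamma=(d+1)\gamma^d+4d$. □

*Proof of Theorem 1.* We have $0<\Delta\le C$, so $\epsilon K\ge dC$. The variables $f_i(\xi(t))$ are independent over $t$, have mean at least $\Delta$, and lie in an interval of length $dC$. For $\ell=t-s\ge1$, Hoeffding's inequality gives
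$$\mathbb P\big(f_i(\xi[s,t))<-\epsilon K\big)\le\exp\Big(-\frac{2(\epsilon K+\ell\Delta)^2}{\ell d^2C^2}\Big)\le\exp\Big(-\frac{8\epsilon K\Delta}{d^2C^2}\Big)\le T^{-8}.$$
By a union bound,
$$\text{condition (3) holds on all of }[0,T]\text{ with probability at least }1-d/T.\tag{7}$$
On this event, the number of completions on link $i$ is within $\Gamma K$ of $f_i(\xi[0,T))$. Otherwise the two differ by $O(T)$. Since $\mathbb Ef_i(\xi[0,T))=Tf_i(b)$, and links outside $F$ are never used, the theorem follows. □

## D PROOF OF THEOREM 2

Put $\eta=C\ln^{-3/2}T$. Call episode $e$ *accurate* if $e\ge2$ and $\|\hat b_e-b\|_\infty\le\eta$. If $e\ge1+\ln^2T$, then $t_e\ge\ln^4T$, and Hoeffding's inequality shows that the episode is inaccurate with probability at most $2d/T^2$. So the expected number of inaccurate episodes is $O(\log^2T)$.

There are finitely many linear forms $f^F_i$. For large $T$, each of them that is nonzero at $b$ has the same sign at every accurate $\hat b_e$. Hence, in an accurate episode,
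$$f^{F^*}(\hat b_e)>0\qquad\text{and}\qquad f^{F_e}(b)\ge0.\tag{8}$$
The first inequality shows that $r^{F^*}(\hat b_e)\in\mathcal D(\hat b_e)$ and that step 2 of Algorithm 2 is defined. The second then follows from $f^{F_e}(\hat b_e)\ge0$.

We first show that feedback arrives often enough.

**Lemma 2.** *There is a constant $\rho>0$ such that an accurate episode of full length succeeds with probability at least $\rho$, given the history at its start.*

*Proof.* Shift time so that the episode starts at $0$, and write $f=f^{F_e}$. Suppose that an integer $L\le W$ and a vector $z\in\mathbb R^d$ satisfy
$$f(z)\ge0,\qquad Lf_i(z)>(\Gamma+1)K\quad\text{for every non-root }i.\tag{9}$$
Consider the event
$$G=\Big\{\max_{t\le L}\|\xi[0,t)-tz\|_1<\epsilon K/2\Big\}.$$
On $G$ we have $f_i(\xi[s,t))\ge(t-s)f_i(z)-\epsilon K$ for all $0\le s\le t\le L$. So Lemma 1 applies on $[0,L)$, and by (9) every link of $F_e$ completes a job. As there are finitely many forests, it remains to choose $L$ and $z$ for each one so that $\mathbb P(G)$ is bounded below. Let $\theta$ be a sufficiently large integer constant.

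*Non-degenerate case.* If $f(b)>0$, take $z=b$ and $L=\theta K$. Then (9) holds, and Kolmogorov's maximal inequality gives $\mathbb P(G)\ge1-O(L/K^2)\to1$.

*Degenerate case.* Otherwise $r^{F_e}(b)$ is a degenerate extreme point, by (8) and Proposition 2(b), so the inputs are i.i.d. The convex hull of their support contains a point $b'$ with $f(b')\ge0$ and with $f_i(b')>0$ at every non-root, since $\hat b_e$ is such a point. Fix one such $b'$ for each forest that arises in this way, independently of $T$. Take
$$z=b+\frac\theta K(b'-b),\qquad L=K^2 .$$
For $K\ge\theta$ we have $f(z)\ge(\theta/K)f(b')$, so (9) holds.

Put $\zeta(t)=\xi(t)-b$ and $h=\theta(b'-b)$. Then $h$ lies in the linear span $H$ of the support of $\zeta(0)$, and
$$G=\Big\{\max_{t\le K^2}\big\|K^{-1}\zeta[0,t)-(t/K^2)h\big\|_1<\epsilon/2\Big\}.$$
By Donsker's theorem [10], the linear interpolation of $t/K^2\mapsto K^{-1}\zeta[0,t)$ converges weakly on $[0,1]$, in the uniform topology, to a Brownian motion whose covariance is nonsingular on $H$. Such a motion has positive probability of staying in any open uniform neighborhood of a continuous path in $H$ that starts at $0$ (the support theorem [11]). Applying this to the path $x\mapsto xh$ gives $\liminf_{K\to\infty}\mathbb P(G)>0$. □

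Next we show that a few successes eliminate a wrong forest. Write $\|x\|_A=(x^{\mathsf T}Ax)^{1/2}$.

**Lemma 3.** *With probability at least $1-1/T$, only $O(\beta)$ episodes are accurate, succeed, and have $F_e\ne F^*$.*

*Proof.* We first check that $v\in\mathcal B_e$ for all $e$, by the method of mixtures [7]. Let $S_e=\sum_{j<e}\chi_j(l_j-v\cdot r^j)r^j$, so that $\hat v_e-v=A_e^{-1}(S_e-A_1v)$.

JSQ-K never looks at utilities. The history before episode $j$ and the inputs during it therefore determine $r^j$, $\chi_j$ and the sampled jobs. Given these, $\chi_j(l_j-v\cdot r^j)$ is centered and sub-Gaussian, with a constant variance proxy $\sigma^2$. Conditioning on one episode at a time gives, for every $x\in\mathbb R^k$,
$$\mathbb E\exp\big(x\cdot S_e/\sigma-\tfrac12\|x\|^2_{A_e}\big)\le\exp\big(-\tfrac12\|x\|_{A_1}^2\big).$$
Integrating over $x$ yields
$$\mathbb E\Big[(\det A_e)^{-1/2}\exp\big(\|S_e\|^2_{A_e^{-1}}/(2\sigma^2)\big)\Big]\le(\det A_1)^{-1/2}.$$
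We have $\det A_e=O(T^k)$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every $e$ satisfies
$$\|\hat v_e-v\|_{A_e}\le\|S_e\|_{A_e^{-1}}+\|v\|_{A_1}=O(\sqrt{\ln T})\le\sqrt\beta .$$
We work on this event. Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt k\|\cdot\|_2$, we have $v\in\mathcal B_e$, and $\|\nu-v\|_{A_e}\le2\sqrt{k\beta}$ for all $\nu\in\mathcal B_e$.

Now let $e$ be an accurate episode with forest $F\ne F^*$, preceded by $j\ge1$ accurate successful episodes with the same forest. Let $\bar r$ be the mean of their extreme points. Cauchy–Schwarz gives $A_e\succeq j\bar r\bar r^{\mathsf T}$, so $\|\bar r\|_{A_e^{-1}}\le j^{-1/2}$. Both $\bar r$ and $r^e$ are within $O(\eta)$ of $r^F(b)$, and $A_e\succeq A_1$. Therefore
$$\|r^e\|_{A_e^{-1}}\le j^{-1/2}+O(\eta).$$
By (8) and Proposition 2(b), $r^F(b)$ is an extreme point of $\mathcal D(b)$ other than $r^*$. Condition 1 and the choice of $r^e$ now give
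$$\Delta_1-O(\eta)\le v\cdot r^{F^*}(\hat b_e)-v\cdot r^e\le\max_{\nu\in\mathcal B_e}(\nu-v)\cdot r^e\le2\sqrt{k\beta}\,\big(j^{-1/2}+O(\eta)\big).$$
Since $\eta\sqrt\beta\to0$, it follows that $j\le16k\beta/\Delta_1^2$ for large $T$. Summing over the finitely many forests proves the lemma. □

*Proof of Theorem 2.* Let $I_e$ indicate that episode $e$ is accurate, has full length, and has $F_e\ne F^*$. This is determined at the start of the episode, so Lemmas 2 and 3 give
$$\rho\,\mathbb E\sum_eI_e\le\mathbb E\sum_eI_e\chi_e=O(\beta).$$
Let $J$ be the total number of episodes with $F_e\ne F^*$. Adding the inaccurate episodes and the last episode to the count above, we get $\mathbb EJ=O(\log^2T)$.

These $J$ episodes occupy at most $JW$ slots. The other slots form at most $J+1$ intervals, in each of which JSQ-K runs on $F^*$ from empty queues. On the event (7) for $F^*$, Lemma 1 applies to all of these intervals. Their endpoints are random, but this does not matter because the lemma is deterministic.

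On that event, the number of completions on each link $i$ of $F^*$ differs from $f_i^{F^*}(\xi[0,T))$ by at most
$$(J+1)\Gamma K+(d+1)CJW,$$
and every other link completes at most $CJW$ jobs. The complementary event contributes $O(T)\cdot d/T=O(1)$ in expectation. Since $\mathbb Ef_i^{F^*}(\xi[0,T))=Tf_i^{F^*}(b)$ and $K\le W$, we conclude that
$$|\mathbb ED_{nm}-Tr^*_{nm}|=O\big(W(1+\mathbb EJ)\big)=O(\log^4T\log\log T).$$
Summing over the links with weights $v_{nm}$ gives the bound on utility. The two statements about regret then follow from Proposition 1. □
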